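\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fsl}{\mathfrak{sl}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Underactuated Source Seeking Without Memory: Attainable Dynamics and the Sharp Rate for Linearly Damped Anisotropic Hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source seeker can be as simple as a periodic gain between a scalar sensor and the surge force. We determine what this architecture can do when the gain and the feedforward inputs are periodic signals of unrestricted amplitude and the measurement is noise-free. The vehicle is a planar rigid body with two actuators or a spatial one with three. Its inertia $M$ is diagonal with distinct translational entries, and its linear damping $D$ is arbitrary. The model, a constant current, and a smooth signal field satisfying a nondegeneracy condition are known only to lie in a compact family. Consider any dynamics built from the velocity, the model parameters, and the derivatives of the signal at the sensor. We prove that the closed loop can approximate it, at all times in configuration and at sampling instants in velocity, if and only if its divergence is $-\tr(M^{-1}D)$. We apply this to radially unbounded fields that either have a single, nondegenerate critical point or are analytic with a unique global minimizer. Semi-global practical source seeking is then possible exactly when the trace is positive throughout the family. The best exponential rate is the least trace divided by $5$ in the plane and by $9$ in space, and no memoryless law does better. One first-order filter permits any rate, even without damping.
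\end{abstract}

\begin{IEEEkeywords}
Extremum seeking, underactuated vehicles, periodic output feedback, Liouville's formula, partial-state stability.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation}
Extremum seeking optimizes a dynamical system from measured values of an unknown cost \cite{KW}. In source seeking, the cost is a signal that varies in space, and the system is a vehicle without navigation sensors. Boats and underwater vehicles are a demanding case, because they are driven by forces and have fewer actuators than degrees of freedom.

Wang, Nersesov, Ashrafiuon, Naseradinmousavi, and Krsti\'c \cite{WNANK} proposed and tested a seeker for such vehicles that has no internal state. It places a sinusoidal gain between the sensor and the surge force, and holds the yaw torque constant. Their analysis concerns planar vehicles with positive definite damping, and they stress that the damping is essential.

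This raises three questions about the architecture itself. Which averaged dynamics can it produce when the sinusoid and the constant are replaced by general periodic signals? How much damping does it need? How fast can it converge? For the vehicles considered here, one number answers all three: the trace of $M^{-1}D$.

\subsection{Related Results}
Three lines of work bear on these questions.

\textit{Averaging-Based Seekers.}
Velocity-actuated vehicles have been treated by classical averaging \cite{ZAGSK}, by Lie bracket averaging \cite{DSEJ}, and in three dimensions by recursive averaging \cite{AT}. Designs for force-actuated vehicles use the symmetric product approximation of Bullo \cite{Bullo}. Suttner treated fully actuated systems with dissipation \cite{S1}, and then without dissipation by adding a phase-lead compensator \cite{S2}. Torque-actuated nonholonomic vehicles are studied in \cite{SK,W26}, and strictly dissipative underactuated planar vehicles in \cite{WNANK}. These works give sufficient conditions for particular controllers.

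\textit{Vibrational and Periodic Output Feedback Stabilization.}
Trace conditions are classical in the stabilization of linear systems by vibration \cite{Meerkov} and by noise \cite{ACW}. Brockett \cite{Brockett} asked which linear systems can be stabilized by memoryless time-varying output feedback; see also \cite{MA04}. Coron \cite{Coron} gave sufficient conditions for local stabilization of known nonlinear systems by time-varying output feedback. Our problem is a nonlinear, semi-global version of Brockett's question in which both the plant and the output map are uncertain.

\textit{Approximation of Trajectories and Flows.}
A known ellipsoidal submarine with one force and two torques can approximately follow any configuration curve from a known initial state \cite{CS,BS}. Closest to our approximation theorem is the work of Kazandjian, Pozzoli, and Sigalotti \cite{KPS}. They show that certain known mechanical Hamiltonians with controlled potentials approximate all Hamiltonian diffeomorphisms of $T^*\R^d$. The system considered here is not Hamiltonian. Moreover, its configuration must stay close to the desired one throughout the motion, and one law must serve a continuum of vehicles and fields.

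Our proof uses several known ideas: Lie saturation \cite{JK}, polynomial approximation in unknown parameters \cite{LK}, and the generation of divergence-free fields by shears \cite{Andersen}. The generation of $\fsl_N$ by the linearizations of a quadratic Euler-type field appears, for other systems, in \cite{BBP}. Step~3 of the proof is related to Vinberg's criterion for invariant cones \cite{Vinberg}.

\subsection{Main Contributions}
We consider rigid bodies in two and three dimensions with diagonal inertia, distinct translational masses, and linear damping. Inputs are unbounded and measurements are exact. The model and the field range over a compact family, and the field satisfies the nondegeneracy condition in Assumption~\ref{as:span}.
\begin{enumerate}
\item We characterize which locally determined dynamics surge force tuning can approximate (Theorem~\ref{thm:main}). Their divergence must be $-\tr(M^{-1}D)$, and there is no other condition. Underactuation, unknown parameters, and the lack of velocity and attitude sensors add no restriction.
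\item For the radially unbounded fields of Assumption~\ref{as:source}, we find the optimal rate of semi-global practical convergence over all memoryless laws, and show that surge force tuning attains it (Theorem~\ref{thm:rate}). The damping may be singular or indefinite. For analytic fields, the vehicle approaches the global minimizer despite local extrema.
\item For the same fields, we find the optimal rate when one first-order filter is added (Theorem~\ref{thm:filter}). In particular, an undamped vehicle with six degrees of freedom and three actuators can seek a source with one controller state, and cannot do so by a periodic law with none.
\end{enumerate}
The positive results are existence theorems. They do not bound the signal amplitudes, or the speed between sampling instants, in terms of the accuracy.

\subsection{Outline}
Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:approx} characterizes the attainable dynamics, and Section~\ref{sec:seek} applies the characterization to source seeking. Section~\ref{sec:boat} evaluates the rates for a boat, and Section~\ref{sec:concl} concludes. Two auxiliary results are proved in the Appendices.

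\subsection{Notation}
The Euclidean norm is $|\cdot|$, the standard basis vectors are $e_a$, and $e_{ab}=e_ae_b^\top$. The traceless real $N\times N$ matrices form $\fsl_N$, and those of determinant one form $SL_N$. The skew-symmetric matrix of an angular velocity $\omega$ is $\hat\omega$. Vector fields act as derivations, with $[Y,Z]=YZ-ZY$. The flow of $Y$ is $\exp(tY)$, and the pull back of $Y$ by a diffeomorphism $\Psi$ is $\Psi^*Y$.

\section{Problem Statement}\label{sec:problem}

\subsection{Model of Underactuated Vehicles}
Let $(n,N)=(2,3)$ or $(3,6)$. The configuration is $q=(p,R)\in SE(n)$, and $v=(\nu,\omega)\in\R^N$ is the body-frame velocity relative to the water. We use the standard model \cite{Fossen}
\begin{subequations}\label{eq:model}
\begin{gather}
\dot p=R\nu+V_c,\qquad \dot R=R\hat\omega,\\
M\dot v+C(v)v+Dv=F(q)+Gu,\\
y=h(q):=\rho(p+Rs).
\end{gather}
\end{subequations}
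Here $M=\diag\{m_1,\dots,m_N\}>0$, and $D$ is any real matrix. The current $V_c$ is constant, $F$ collects forces such as gravity and buoyancy, $s$ is the position of the sensor on the hull, and $\rho:\R^n\to\R$ is the signal field. For $n=2$, $G=[e_1,e_3]$ (surge and yaw). For $n=3$, $G=[e_1,e_5,e_6]$ (surge, pitch, and yaw). The boat of \cite{WNANK} has $n=2$, $F=0$, and $V_c=s=0$.

Put $P=Mv$, $\mu_a=1/m_a$, and $Q(P)=-C(v)v$. Kirchhoff's equations give, for $n=2$,
\begin{equation}\label{eq:Q2}
Q=(\alpha P_2P_3,\ -\alpha P_1P_3,\ \beta P_1P_2)^\top,
\end{equation}
with $\alpha=\mu_3$ and $\beta=\mu_2-\mu_1$. For $n=3$, let $(i,j,k)$ be a cyclic permutation of $(1,2,3)$ and write $i'=i+3$. Then
\begin{equation}\label{eq:Q3}
\begin{aligned}
Q_i&=\alpha_kP_jP_{k'}-\alpha_jP_kP_{j'},\\
Q_{k'}&=\gamma_kP_{i'}P_{j'}+\beta_kP_iP_j,
\end{aligned}
\end{equation}
with $\alpha_k=\mu_{k'}$, $\beta_k=\mu_j-\mu_i$, and $\gamma_k=\alpha_j-\alpha_i$. In both cases, a monomial $P_aP_b$ occurs in $Q_c$ only if $a,b,c$ are distinct.

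\begin{assumption}\label{as:model}
The data $(M,D,F,V_c,s,\rho)$ depend continuously on an unknown parameter $\pi$ in a compact metric space $\Pi$. The maps $F$ and $\rho$ are smooth, and all their derivatives are jointly continuous in the point and $\pi$. For each $\pi$, the masses $m_1,\dots,m_n$ are pairwise distinct.
\end{assumption}

The family may be arbitrarily large. From now on, functions and vector fields on the state space $\mathcal X=SE(n)\times\R^N$ are families indexed by $\pi$, with the regularity stated in Assumption~\ref{as:model}. Limits and closed sets of them refer to uniform convergence on compact subsets of $\mathcal X\times\Pi$. Distances are taken in the standard Euclidean embedding of $\mathcal X$.

Let $X_1,\dots,X_N$ be the left-invariant fields on $SE(n)$ that correspond to the components of $v$. The first $n$ are translations and the others are rotations. Put $X_0=V_c\cdot\partial_p$, and $X_{(\nu,\omega)}=\sum_{a=1}^Nv_aX_a$ for constant $v=(\nu,\omega)$. Translations commute with each other, $X_0$ commutes with every $X_a$, and
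\begin{equation}\label{eq:se}
[X_{(0,\omega)},X_{(\nu,0)}]=X_{(\hat\omega\nu,0)}.
\end{equation}
Write $\partial_a=\partial/\partial P_a$. A field $W\cdot\partial=\sum_aW_a\partial_a$ is called \emph{vertical}. In the coordinates $(q,P)$, the drift of \eqref{eq:model} is
\begin{equation}\label{eq:f}
f=X_0+\sum_{a=1}^N\mu_aP_aX_a+\big(Q(P)-DM^{-1}P+F\big)\cdot\partial.
\end{equation}

\subsection{Control/Optimization Objective}
\begin{assumption}\label{as:span}
For each $\pi$ and at each point of $\R^n$, the gradients of $\rho$ and of its partial derivatives of all orders span $\R^n$.
\end{assumption}

This holds, for example, wherever the Hessian is nonsingular. The next assumption is needed only in Section~\ref{sec:seek}.

\begin{assumption}\label{as:source}
We have $\rho(\xi)\to\infty$ as $|\xi|\to\infty$, uniformly in $\pi$. Each $\rho$ has a unique global minimizer $p^\star$, and one of the following holds for the whole family:
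\begin{itemize}
\item[(a)] $p^\star$ is the only critical point, and $\nabla^2\rho(p^\star)>0$;
\item[(b)] $\rho$ is real analytic.
\end{itemize}
\end{assumption}

By compactness and uniqueness, $p^\star$ is continuous in $\pi$. In case (b), Assumption~\ref{as:span} is automatic. Otherwise some directional derivative of $\rho$ would vanish identically, contradicting the growth condition.

A \emph{memoryless law} is a feedback $u=U(t,y)$ such that $U$ and $\partial U/\partial y$ are continuous apart from jumps at a locally finite set of times. A \emph{surge tuning law} is the special case
\begin{equation}\label{eq:law}
u=\bar u(t)+\kappa(t)\,y\,e_1,
\end{equation}
with piecewise constant $\bar u$ and $\kappa$. Only the surge force uses the measurement. Laws never depend on $\pi$ or on the initial state.

Let $\tilde p=p+Rs-p^\star$ and $z=(\tilde p,v)\in\R^{n+N}$. Fix any period $T>0$.

\begin{definition}[Achievable rate]\label{def:rate}
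A class of laws \emph{achieves the rate} $\lambda>0$ if for every $r>0$ there is a constant $C_r$ with the following property. For every $\varepsilon>0$, the class contains a $T$-periodic law such that, for all $\pi$, all initial attitudes, and all $|z(0)|\le r$, the solution exists and is bounded on $[0,\infty)$, and
\begin{equation}\label{eq:goal}
\begin{aligned}
|\tilde p(t)|&\le C_re^{-\lambda t}|z(0)|+\varepsilon,&&t\ge0,\\
|v(t)|&\le C_re^{-\lambda t}|z(0)|+\varepsilon,&&t=0,T,2T,\dots
\end{aligned}
\end{equation}
\end{definition}

The velocity is sampled because a vibrating force makes it oscillate within each period.

\subsection{Volume Balance}
Give $\mathcal X$ the product of Haar measure and Lebesgue measure in $P$. Since $SE(n)$ is unimodular,
\[
\dv\sum_{a=1}^N(Y_aX_a+W_a\partial_a)=\sum_{a=1}^N(X_aY_a+\partial_aW_a).
\]
Define $\tau=\tr(M^{-1}D)$ and $\tau_{\min}=\min_{\pi\in\Pi}\tau$.

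\begin{proposition}\label{prop:vol}
Under any memoryless law, the solution map from time $0$ to time $t$ is injective on its domain and multiplies volume by $e^{-\tau t}$.
\end{proposition}
\begin{proof}
Since $\partial_aQ_a=0$, we have $\dv f=-\tau$. The field $GU(t,h(q))\cdot\partial$ does not depend on $P$, so its divergence is zero. The claim follows from uniqueness of solutions and Liouville's formula.
\end{proof}

\subsection{Partial-State Realizability}
The following notion is modeled on the partial converging trajectories property of \cite{WNANK}. The condition at the final time allows approximations to be concatenated.

\begin{definition}[Realizable field]\label{def:real}
A field $Y$ is \emph{realizable} if the following holds. Let $t_1,\eta>0$, and let $K\subset\mathcal X\times\Pi$ be a compact set from which the solutions $(\bar q,\bar P)$ of $Y$ exist on $[0,t_1]$. Then there is one law \eqref{eq:law} such that, for every initial state and parameter in $K$, the closed-loop solution exists on $[0,t_1]$ and
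\begin{equation}\label{eq:close}
\max_{0\le t\le t_1}|q(t)-\bar q(t)|\le\eta,\quad |P(t_1)-\bar P(t_1)|\le\eta.
\end{equation}
\end{definition}

Let $\cR$ be the set of realizable fields. Let $\cL$ be the set of fields $Z$ such that $Y+rZ\in\cR$ for all $Y\in\cR$ and $r\in\R$.

\begin{proposition}\label{prop:rules}
Under Assumption~\ref{as:model}, the following hold.
\begin{enumerate}
\item $\cR$ is closed and convex, and contains $f$.
\item If $Y+\R Z\subset\cR$ for one field $Y$, then $Z\in\cL$. The set $\cL$ is a closed Lie algebra. It contains $h\partial_1$, and $\partial_a$ for every actuated index $a$.
\item If $Z\in\cL$ is vertical and affine in $P$, then pull back by $\exp(Z)$ preserves $\cR$ and $\cL$.
\item If $Y\in\cR$, $g=\phi(q,\pi)\partial_a\in\cL$, and $[g,[g,Y]]=0$, then $[g,Y]\in\cL$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:rules} contains the proof.

\section{Approximations Beyond the Symmetric Product}\label{sec:approx}

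\subsection{Motivational Example}
Take $n=2$ and $D=0$. A large surge impulse, followed shortly by the opposite impulse, moves the state along
\[
L_1=[\partial_1,f]=\mu_1X_1-\alpha P_3\partial_2+\beta P_2\partial_3.
\]
Combining this maneuver with yaw impulses produces sway impulses, and hence motion along
\[
L_2=[\partial_2,f]=\mu_2X_2+\alpha P_3\partial_1+\beta P_1\partial_3.
\]
A small square of surge and sway displacements returns the hull to its starting configuration, but changes its momentum:
\[
[L_1,L_2]=\alpha\beta\,(P_2\partial_1+P_1\partial_2).
\]
If $m_1\ne m_2$, this field contracts one direction of momentum and expands another, without any measurement. Contraction supplied by damping can therefore be moved between directions.

The same gyroscopic terms also multiply signals. For functions $\phi$ and $\psi$ of the configuration,
\[
[\phi\partial_2,[\psi\partial_3,\alpha P_2P_3\partial_1]]=\alpha\phi\psi\,\partial_1.
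\]
Thus the momenta can act as registers for a controller that has none, much as in the three-register programs of Ben-Or and Cleve \cite{BC}. We now show that these two mechanisms leave volume balance as the only constraint.

\subsection{Characterization of the Attainable Dynamics}
For a possibly empty word $I=(i_1,\dots,i_m)$ in $\{1,\dots,n\}$, put $X_I=X_{i_1}\cdots X_{i_m}$. The numbers $X_Ih$ are the derivatives of the field at the sensor, taken along the body axes.

\begin{definition}[Local field]
A function of $(q,\pi)$ is \emph{local} if it takes equal values at any two points where all of
\begin{equation}\label{eq:data}
M,\quad D,\quad F(q),\quad R^\top V_c,\quad (X_Ih(q))_I
\end{equation}
agree. A field $\sum_{a=1}^N(Y_aX_a+W_a\partial_a)$ is \emph{local} if, for each fixed $P$, all $Y_a$ and $W_a$ are local functions.
\end{definition}

The drift $f$ is local. So is the closed loop of a fully actuated vehicle under any smooth feedback of its velocity, its true $M$ and $D$, and finitely many of the $X_Ih$.

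\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:model} and~\ref{as:span}, a local field $Y$ is realizable by surge tuning if and only if
\[
\dv Y=-\tr(M^{-1}D)\quad\text{on }\mathcal X\times\Pi.
\]
\end{theorem}

\begin{proof}
\emph{Necessity.} Fix $\pi$, a small closed coordinate ball $B$, and a small $t>0$. On $B$, the map $\Phi=\exp(tY)$ is a uniform limit of closed-loop solution maps $\Phi_m$. For large $m$, the set $\Phi_m(B)$ lies in any given neighborhood of $\Phi(B)$. By homotopy invariance of the degree, it also contains any given compact subset of the interior of $\Phi(B)$. Proposition~\ref{prop:vol} therefore gives $\vol\Phi(B)=e^{-\tau t}\vol B$. Differentiating at $t=0$ gives $\int_B(\dv Y+\tau)=0$. Since $B$ is arbitrary, $\dv Y=-\tau$.

Sufficiency is proved in six steps.

\emph{Step 1: Impulses in all directions.}
Let $\cC_a$ be the closed space of continuous functions $\phi$ on $\Pi$ with $\phi\partial_a\in\cL$. Define
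\begin{equation}\label{eq:La}
L_a=[\partial_a,f]=\mu_aX_a+(E_aP-\mu_aDe_a)\cdot\partial,
\end{equation}
where $(E_a)_{cb}=\partial_a\partial_bQ_c$. Since $[\partial_a,L_a]=0$, Proposition~\ref{prop:rules}(4) gives $\phi L_a\in\cL$ for $\phi\in\cC_a$. For $\psi\in\cC_b$, it follows that
\[
[\psi\partial_b,\phi L_a]=\phi\psi\,(\partial_a\partial_bQ)\cdot\partial\in\cL.
\]
Call $(i,j,l)$ a \emph{triad} if it is $(1,2,3)$ for $n=2$, or $(i,j,k')$ for $n=3$. In the latter case, write $\alpha,\beta$ for $\alpha_k,\beta_k$. By \eqref{eq:Q2} and \eqref{eq:Q3},
\begin{equation}\label{eq:triad}
\alpha\cC_j\cC_l\subset\cC_i,\quad
\alpha\cC_i\cC_l\subset\cC_j,\quad
\beta\cC_i\cC_j\subset\cC_l.
\end{equation}
By the Weierstrass theorem, a closed space that is invariant under multiplication by $\chi$ is invariant under multiplication by every continuous function of $\chi$.

Suppose that $1\in\cC_l$ and $1\in\cC_i\cup\cC_j$. By \eqref{eq:triad}, both $\cC_i$ and $\cC_j$ are invariant under $\alpha^2$, hence under $\alpha^{\pm1}$. They therefore coincide; call this space $\cC$. Then \eqref{eq:triad} gives $\beta\cC\cC\subset\cC_l\subset\cC$. As $\beta$ never vanishes, $\cC$ is invariant under $\beta^{\pm1}$, and so
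\[
\cC\subset\cC\cC\subset\cC_l\subset\cC.
\]
The three spaces are thus one algebra, which contains $\alpha$ and $\beta$.

This settles the case $n=2$. For $n=3$, apply it to the triads $(1,2,6)$ and $(3,1,5)$. Then $\beta_1=-\beta_2-\beta_3$ is an invertible element of $\cC$, so $1\in\beta_1\cC_2\cC_3\subset\cC_4$. The argument now applies to $(2,3,4)$ as well.

In both cases, all $\cC_a$ equal one closed algebra $\cC$. It contains the constants, the entries of all $E_a$, the function $\mu_2-\mu_1$, and $\mu_a$ for $a>n$. It also contains the reciprocal of each of its nowhere vanishing elements.

\emph{Step 2: Linear transformations of the momentum.}
Since $[X_1,X_2]=0$, every iterated bracket
\[
[L_{a_1},[\cdots[L_{a_m},[L_1,L_2]]\cdots]],\qquad m\ge0,
\]
is vertical, affine in $P$, and independent of $q$. Its multiples by elements of $\cC$ lie in $\cL$, because the factor can be put on $L_1$. Up to sign, its linear part is the corresponding commutator of the matrices $E_a$.

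For each $\pi$, Lemma~\ref{lem:sl} in Appendix~\ref{app:sl} shows that these commutators span a nonzero ideal of the simple algebra $\fsl_N$, and hence all of $\fsl_N$. By compactness, finitely many of them span $\fsl_N$ for every $\pi$. Let the columns of $\Lambda$ be their coordinates in a fixed basis. The right inverse $\Lambda^\top(\Lambda\Lambda^\top)^{-1}$ has entries in $\cC$. Hence, for every constant $S\in\fsl_N$, there is a continuous $\mathsf b_S:\Pi\to\R^N$, linear in $S$, with
\begin{equation}\label{eq:affine}
(SP+\mathsf b_S)\cdot\partial\in\cL.
\end{equation}

If $\mathsf b(\pi)\cdot\partial\in\cL$, then bracketing with \eqref{eq:affine} gives $(S\mathsf b)\cdot\partial\in\cL$. Doing this twice and using $e_{aa}=e_{ab}e_{ba}$ for $b\ne a$, we obtain
\begin{equation}\label{eq:kernel}
\mathsf b(\pi)\cdot\partial\in\cL\iff\mathsf b\in\cC^N.
\end{equation}
The bracket of two fields \eqref{eq:affine} therefore yields
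\[
\mathsf b_{[S,S']}=S\mathsf b_{S'}-S'\mathsf b_S\pmod{\cC^N}.
\]
Let $\mathcal U$ be the finite-dimensional space spanned by the components of all $\mathsf b_S$ modulo $\cC$. The last identity says that $S\mapsto\mathsf b_S$ is a cocycle with values in the $\fsl_N$-module $\mathcal U^N$.

Whitehead's first lemma \cite[Ch.~III]{Jacobson} states that every such cocycle of a semisimple Lie algebra of characteristic zero, with values in a finite-dimensional module, has the form $S\mapsto Sx$ for some element $x$ of the module. Thus $\mathsf b_S=-SP^0$ modulo $\cC^N$, for some continuous $P^0:\Pi\to\R^N$. With $w=P-P^0$, we get
\begin{equation}\label{eq:center}
(Sw)\cdot\partial\in\cL\quad\text{for all }S\in\fsl_N.
\end{equation}
Exponentials generate $SL_N$. By Proposition~\ref{prop:rules}(3), pull back by $w\mapsto Sw$ preserves $\cR$ and $\cL$ for every $S\in SL_N$. We denote this pull back by $S^*$.

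\emph{Step 3: Decomposition of the drift.}
Put $\sigma=\tau/N$ and $(\nu^0,\omega^0)=M^{-1}P^0$. Then $f=\bar f+f_0$, where
\begin{align*}
\bar f&=X_0+X_{(\nu^0,\omega^0)}-\sigma w\cdot\partial,\\
f_0&=\sum_a\mu_aw_aX_a+\big(Q(w)+Aw+\tilde F(q)\big)\cdot\partial.
\end{align*}
Here $\tilde F=F+Q(P^0)-DM^{-1}P^0$, and the matrix
\[
A=\frac{\partial Q}{\partial P}(P^0)-DM^{-1}+\sigma I
\]
is traceless. Note that $S^*\bar f=\bar f$.

Let $\cV$ be the real span of the orbit $\{S^*f_0:S\in SL_N\}$. It is finite-dimensional, because $S^*f_0$ is polynomial in the entries of $S$. Every element of $\cV$ has $X_a$-components that are linear in $w$, and a vertical part of degree at most two in $w$ whose linear term is traceless.

The average of such a field over $SO(N)$ is zero. Indeed, an invariant linear form vanishes. For $N\ge3$, an $SO(N)$-equivariant map of $\R^N$ has the form $w\mapsto\chi(|w|)w$ and is therefore odd. So the averaged vertical part is a traceless multiple of the identity, which is zero.

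We claim that the closed convex hull of the orbit is $\cV$. If not, some nonzero linear functional $\ell$ on $\cV$ is bounded above on the orbit. The functions $O\mapsto\ell(O^*Z)$, $Z\in\cV$, form a finite-dimensional space of continuous zero-mean functions on $SO(N)$. Each nonzero one has a positive maximum. By compactness of the unit sphere, there is $C_1$ with $\max|\chi|\le C_1\max\chi$ for all $\chi$ in this space.

Taking $Z=S^*f_0$ shows that the polynomial $S\mapsto\ell(S^*f_0)$ is bounded on $SL_N$. It is then constant on every line $S(I+re_{ab})$, $r\in\R$, $a\ne b$. These elementary matrices generate $SL_N$, so $\ell$ is constant on the orbit. Averaging over $SO(N)$ shows that the constant is zero. Thus $\ell=0$, a contradiction.

Since $\bar f+S^*f_0\in\cR$ for all $S$, the claim and Proposition~\ref{prop:rules}(1),(2) give
\begin{equation}\label{eq:V}
\bar f\in\cR,\qquad\cV\subset\cL.
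\end{equation}

We now separate the terms of $f_0$. Let $S=\diag\{e^{r_a}\}$ with $\sum_ar_a=0$. Then $S^*$ multiplies $w_aX_a$, $w_aw_b\partial_c$, $w_b\partial_c$, and $\partial_c$ by the exponentials of
\[
r_a,\qquad r_a+r_b-r_c,\qquad r_b-r_c,\qquad -r_c,
\]
respectively. Two of these forms that agree on the hyperplane $\sum_ar_a=0$ differ by an integer multiple of $\sum_ar_a$. Their coefficient sums differ by at most $2<N$, so they are identical.

The indices $a,b,c$ are distinct in each monomial of $Q$. Hence each term of $f_0$ of the first, second, or fourth type shares its exponent with no other term. By linear independence of characters, each such term lies in $\cV$, and so does the remainder $(Aw)\cdot\partial$. In particular,
\begin{equation}\label{eq:pieces}
\mu_aw_aX_a,\ \ \mu_Nw_2w_N\partial_1,\ \ \tilde F_a\partial_a,\ \ (Aw)\cdot\partial\ \in\cL.
\end{equation}

\emph{Step 4: Products and derivatives of the measurement.}
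Let $\cA$ be the closed space of functions $\phi(q,\pi)$ with $\phi\partial_1\in\cL$. By $SL_N$-invariance, any other index gives the same space. It contains $h$ and $\cC$. For $\phi,\psi\in\cA$,
\[
[\phi\partial_2,[\psi\partial_N,\mu_Nw_2w_N\partial_1]]=\mu_N\phi\psi\,\partial_1\in\cL.
\]
Applying this again to $\mu_N\phi\psi$ and $\mu_N^{-2}$ gives $\phi\psi\in\cA$. Thus $\cA$ is an algebra.

Let $\cD$ be the set of fields $X$ on $SE(n)$ with $X\cA\subset\cA$. It is a Lie algebra and an $\cA$-module. We have $\mu_aX_a=[\partial_a,\mu_aw_aX_a]\in\cL$ and
\[
[\mu_aX_a,\phi\partial_1]=(\mu_aX_a\phi)\partial_1,
\]
so $\mu_aX_a\in\cD$. For $a>n$, the function $\mu_a$ is invertible in $\cC$, and hence $X_a\in\cD$. By \eqref{eq:se}, $\mu_iX_j\in\cD$ for all $i,j\le n$. Since $\mu_2-\mu_1$ is invertible in $\cC$, also $X_j\in\cD$. Therefore $\cA$ is invariant under $X_1,\dots,X_N$ and contains every $X_Ih$.

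\emph{Step 5: The unknown parameters belong to $\cA$.}
We first show that, for functions $\chi_j(q,\pi)$,
\begin{equation}\label{eq:ident}
\sum_{j=1}^n\chi_jX_j\in\cD\ \Longrightarrow\ \chi=(\chi_1,\dots,\chi_n)^\top\in\cA^n.
\end{equation}
The vectors $\mathsf h_I=(X_jX_Ih)_{j\le n}$ lie in $\cA^n$, and the hypothesis gives $\mathsf h_I^\top\chi\in\cA$. By Assumption~\ref{as:span}, they span $\R^n$ at every point. On a given compact set, some finite sum $\Gamma=\sum_I\mathsf h_I\mathsf h_I^\top$ is therefore positive definite. We have $\Gamma\chi\in\cA^n$, and multiplication by the adjugate gives $(\det\Gamma)\chi\in\cA^n$. Multiplying by polynomials in $\det\Gamma$, we approximate $\chi$ uniformly on that set. As $\cA$ is closed, \eqref{eq:ident} follows.

Applied to $\mu_iX_i$, this gives $\mu_i\in\cA$ for $i\le n$. Thus all $\mu_a$ and $m_a$ lie in $\cC$.

Next, put $\bar X=X_0+X_{(\nu^0,\omega^0)}$. For $\phi\in\cA$, the field
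\[
[\phi\partial_1,\bar f]=-(\bar X\phi+\sigma\phi)\partial_1
\]
commutes with $\phi\partial_1$. By \eqref{eq:V} and Proposition~\ref{prop:rules}(4), it lies in $\cL$. The choice $\phi=1$ gives $\sigma\in\cA$, and then $\bar X\in\cD$.

We now use \eqref{eq:se} and \eqref{eq:ident} repeatedly. Bracketing $\bar X$ with translations shows that the entries of $\omega^0$ lie in $\cA$, so $X_0+X_{(\nu^0,0)}\in\cD$. Bracketing this field with rotations shows that $\nu^0\in\cA^n$. Hence $X_0=\sum_j(R^\top V_c)_jX_j$ lies in $\cD$, and $R^\top V_c\in\cA^n$.

We have shown that $P^0\in\cC^N$. Consequently \eqref{eq:center} also holds with $P^0$ replaced by $0$, and so does all of Step~3. From now on, take $w=P$. Then $\tilde F=F$ and $D=(\sigma I-A)M$. By \eqref{eq:pieces}, $F\in\cA^N$. Since $[\partial_a,(AP)\cdot\partial]=(Ae_a)\cdot\partial$, \eqref{eq:kernel} shows that the entries of $A$, and thus those of $D$, lie in $\cA$.

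The closed algebra $\cA$ therefore contains the constants and all the data \eqref{eq:data}. By the Stone--Weierstrass theorem, applied on each compact set after identifying points with equal data, it contains every local function.

\emph{Step 6: Divergence-free fields.}
Let $\cA[P]$ denote the polynomials in $P$ with coefficients in $\cA$. Suppose that $\phi P_2^d\partial_1\in\cL$ for all $\phi\in\cA$, which is true for $d=0$. By $SL_N$-invariance, $\phi\,\ell(P)^d\partial_a\in\cL$ for every linear form $\ell$ that does not involve $P_a$. The identity
\[
[\phi P_2^d\partial_N,\mu_NP_2P_N\partial_1]=\mu_N\phi P_2^{d+1}\partial_1
\]
then gives the same statement for $d+1$. Powers of linear forms span the homogeneous polynomials. Hence
\begin{equation}\label{eq:shear}
\Theta\partial_a\in\cL\quad\text{if }\Theta\in\cA[P]\text{ and }\partial_a\Theta=0.
\end{equation}
Let $a\ne b$, let $\Theta\in\cA[P]$ involve neither $P_a$ nor $P_b$, and put $H=\Theta P_a^iP_b^j$ with $i,j\ge0$. Then
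\begin{equation}\label{eq:ham}
[\Theta P_b^j\partial_a,P_a^i\partial_b]=(\partial_aH)\partial_b-(\partial_bH)\partial_a.
\end{equation}
By linearity, the right side lies in $\cL$ for every $H\in\cA[P]$.

Take a vertical divergence-free field with components in $\cA[P]$. Subtracting fields \eqref{eq:ham} with $b=N$ removes its first $N-1$ components and leaves a field of the form \eqref{eq:shear}. So all such vertical fields lie in $\cL$.

Given $Y_a\in\cA[P]$, choose a field $W\cdot\partial$ of the form \eqref{eq:ham} with $W_a=m_aY_a$. Then
\[
[W\cdot\partial,\mu_aP_aX_a]=Y_aX_a-\mu_aP_a(X_aW)\cdot\partial\in\cL.
\]
This field has components in $\cA[P]$, and it is divergence-free as a bracket of divergence-free fields. Subtracting such fields reduces any divergence-free field with components in $\cA[P]$ to the vertical case. Thus all of them lie in $\cL$.

Finally, let $Z$ be local and divergence-free. Fix a compact set of $(q,\pi)$ and a cube in $P$ centered at zero. Let $Z^m$ be the Bernstein polynomial of $Z$ on this cube, of degree $m$ in each $P_a$. Its coefficients are linear combinations of components of $Z$ at fixed values of $P$, so they lie in $\cA$. On the chosen set, $Z^m\to Z$ uniformly, together with first derivatives in $q$ and $P$. Hence $\dv Z^m\in\cA[P]$ tends to zero there, and the divergence-free fields
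\[
Z^m-\Big(\int_0^{P_N}\dv Z^m\,\mathrm dP_N\Big)\partial_N\in\cL
\]
converge to $Z$ on that set. Since $\cL$ is closed, $Z\in\cL$. Taking $Z=Y-f$ gives $Y\in\cR$.
\end{proof}

\begin{remark}
The symmetric product system of \cite{WNANK} adds to $f$ a local force that does not depend on the velocity, so it is one of the fields in Theorem~\ref{thm:main}. The theorem also allows velocity-dependent forces in unactuated directions, and even a change of the kinematic equation. The desired field may depend on the true parameters, although the law does not.
\end{remark}

\section{Source Seeking for Underactuated Vehicles}\label{sec:seek}

\subsection{Source Seeking Scheme}
Define a descent field $\mathsf g$ on $\R^n$ according to the two cases of Assumption~\ref{as:source}:
\begin{equation}\label{eq:g}
\begin{aligned}
\text{(a)}\quad&\mathsf g=-\big((\nabla^2\rho)^2+|\nabla\rho|^2I\big)^{-1/2}\nabla\rho,\\
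\text{(b)}\quad&\mathsf g(\xi)=p^\star-\xi.
\end{aligned}
\end{equation}
In case (a), the matrix in parentheses is positive definite everywhere, so $\mathsf g$ is smooth. In both cases, $\mathsf g(p^\star)=0$ and the Jacobian of $\mathsf g$ at $p^\star$ is $-I$. The desired dynamics are
\begin{equation}\label{eq:target}
\dot p=\lambda\mathsf g,\quad\dot R=0,\quad
\dot v=-\frac{\tau+\lambda\dv\mathsf g}{N}\,v,
\end{equation}
where $\mathsf g$ and its divergence are evaluated at the sensor. The position takes the share of the contraction that it needs, and the remainder is divided equally among the velocities. The divergence of \eqref{eq:target} is $-\tau$.

The field \eqref{eq:target} is local. In case (a), $R^\top\mathsf g$ is given by \eqref{eq:g} with the body-frame gradient and Hessian, and $\dv\mathsf g$ depends only on the $X_Ih$ of order at most three. In case (b), the numbers $X_Ih$ determine the analytic function $\xi\mapsto\rho(p+Rs+R\xi)$. They therefore determine its minimizer, which is $R^\top\mathsf g$, while $\dv\mathsf g=-n$.

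The seeker is a law \eqref{eq:law} that realizes \eqref{eq:target} on $[0,T]$ and is then repeated periodically.

\subsection{Stability Analysis}
\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:model}--\ref{as:source} hold, fix any period $T>0$, and put
\[
\lambda^\star=\frac{\tau_{\min}}{n+N}.
\]
\begin{enumerate}
\item Surge tuning laws achieve every rate $\lambda$ with $0<\lambda\le\lambda^\star$. In case (b), one can take $C_r=1$.
\item Memoryless laws achieve no positive rate $\lambda>\lambda^\star$.
\item Suppose that $\tau\le0$ for some $\pi$. For this $\pi$ and any periodic memoryless law, almost every initial state whose solution is bounded on $[0,\infty)$ satisfies
\[
\limsup_{t\to\infty}|\tilde p(t)|\ge|\tilde p(0)|.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1) We first show that the solutions of \eqref{eq:target} satisfy
\begin{equation}\label{eq:decay}
|z(t)|\le C_re^{-\lambda t}|z(0)|\quad\text{for }|z(0)|\le r,\ t\ge0.
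\end{equation}
The inequality $\lambda\le\lambda^\star$ gives $(\tau-n\lambda)/N\ge\lambda$. In case (b), this proves \eqref{eq:decay} with $C_r=1$.

In case (a), $\nabla\rho^\top\mathsf g<0$ away from $p^\star$. So the measured value decreases, and $\tilde p$ remains in a ball that depends only on $r$. On this ball, uniformly in $\pi$,
\[
|\mathsf g+\tilde p|\le C_2|\tilde p|^2,\qquad|\dv\mathsf g+n|\le C_2|\tilde p|
\]
for some $C_2>0$. Consequently, both $\chi=|\tilde p|$ and $\chi=|v|$ satisfy
\begin{equation}\label{eq:ineq}
\dot\chi\le-\lambda(1-C_2|\tilde p|)\chi.
\end{equation}
By compactness, the measured value decreases at a uniform rate while $|\tilde p|\ge1/(2C_2)$. Thus $|\tilde p|\le1/(2C_2)$ after a uniformly bounded time. From then on, \eqref{eq:ineq} makes $|\tilde p|$ decay at rate at least $\lambda/2$. Hence $\int_0^\infty|\tilde p|\,\mathrm dt$ is uniformly bounded, and integrating \eqref{eq:ineq} gives \eqref{eq:decay}. In particular, \eqref{eq:target} is forward complete.

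We pass to the closed loop by the usual practical stability argument \cite{MA00}. Given $\varepsilon$, put $\eta=\min\{r/2,\ \varepsilon/(2C_r+1)\}$ and choose an integer $m\ge1$ with $C_re^{-\lambda mT}r\le\eta$. The set $K=\{|z|\le r\}\subset\mathcal X\times\Pi$ is compact.

By Theorem~\ref{thm:main}, we can realize \eqref{eq:target} over $[0,T]$ on a compact neighborhood of $\{|z|\le C_rr\}$. Extend the law periodically. If the tolerance is small enough, then uniform continuity of the flow of \eqref{eq:target} gives the following for all solutions starting in $K$. The error in $\tilde p$ is at most $\eta$ on $[0,mT]$, and the error in $z$ is at most $\eta$ at the times $T,\dots,mT$.

Thus \eqref{eq:goal} holds on $[0,mT]$, and $|z(mT)|\le2\eta\le r$. By periodicity and induction, every later interval of length $mT$ starts and ends with $|z|\le2\eta$. On such an interval, the left sides of \eqref{eq:goal} are at most $2C_r\eta+\eta\le\varepsilon$. Finally, the solutions from $K$ over $[0,mT]$ fill a compact set, which proves boundedness.

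2) Fix $\pi$ with $\tau=\tau_{\min}$. The volume of $B_r=\{|z|\le r\}\subset\mathcal X$ is a constant multiple of $r^{n+N}$. If the rate $\lambda$ is achieved, then Proposition~\ref{prop:vol} and \eqref{eq:goal} give, for $t=T,2T,\dots$,
\[
e^{-\tau t}r^{n+N}\le\big(\sqrt2\,(C_re^{-\lambda t}r+\varepsilon)\big)^{n+N}.
\]
Letting $\varepsilon\to0$ and then $t\to\infty$ yields $(n+N)\lambda\le\tau$.

3) Let $\Phi$ be the period map. For each integer $m\ge1$, let $\Omega_m$ be the set of states in $B_m$ whose iterates under $\Phi$ all exist and lie in $B_m$. It is a Borel set of finite volume, and $\Phi(\Omega_m)\subset\Omega_m$. Every bounded solution starts in some $\Omega_m$.

If $\tau<0$, Proposition~\ref{prop:vol} forces $\vol\Omega_m=0$. If $\tau=0$, then $\Phi$ preserves volume on $\Omega_m$. By Poincar\'e recurrence, almost every point of $\Omega_m$ returns arbitrarily close to itself infinitely often. This proves the claim.
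\end{proof}

\begin{remark}
The condition on the masses cannot simply be dropped. Take $n=2$, $m_1=m_2$, $F=0$, and $D=\diag\{0,0,1\}$, so that $\tau>0$. Under \eqref{eq:law}, the yaw motion is independent of $(p,\nu)$. For a fixed yaw motion, the flow of $(p,\nu)$ preserves volume. The argument of part 2, applied to these four variables, then excludes every positive rate.
\end{remark}

\subsection{Source Seeking With One Filter State}
A stable filter supplies contraction that the hull lacks. Fix $d_0>0$ and consider
\begin{equation}\label{eq:filter}
\begin{aligned}
\dot\zeta&=-d_0\zeta+\kappa_1(t)y,\qquad\zeta\in\R,\\
u&=\bar u(t)+\big(\kappa(t)y+\kappa_2(t)\zeta\big)e_1,
\end{aligned}
\end{equation}
with piecewise constant coefficients. In Definition~\ref{def:rate} and in $z$, replace $v$ by $(v,\zeta)$.

\begin{theorem}\label{thm:filter}
Under Assumptions~\ref{as:model}--\ref{as:source}, for any period $T>0$, the laws \eqref{eq:filter} achieve the rate $\lambda>0$ if and only if
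\[
\lambda\le\frac{\tau_{\min}+d_0}{n+N+1}.
\]
\end{theorem}

\begin{proof}
The closed loop has divergence $-(\tau+d_0)$, and $z$ has $n+N+1$ components. Necessity follows as in Theorem~\ref{thm:rate}(2).

For sufficiency, define $\cR'$ and $\cL'$ for the laws \eqref{eq:filter}, treating $\zeta$ as an additional momentum. The proof of Proposition~\ref{prop:rules} applies unchanged. Setting $\kappa_1=\kappa_2=0$ shows that $Y-d_0\zeta\partial_\zeta\in\cR'$ for every $Y\in\cR$. Hence $\cL\subset\cL'$. In particular, $\cL'$ contains all local divergence-free fields. It also contains $h\partial_\zeta$ and $\zeta\partial_1$.

Let $\mathcal B$ be the closed space of functions $\phi(q,\pi)$ with $\phi P_1\partial_\zeta\in\cL'$. For $j\le n$,
\[
[X_j,\phi\partial_\zeta]=(X_j\phi)\partial_\zeta,\quad
[P_1X_j,\phi\partial_\zeta]=(X_j\phi)P_1\partial_\zeta.
\]
So $\mathcal B$ contains $X_Ih$ for every nonempty word $I$. The identity
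\[
[\psi P_1\partial_2,[P_2\partial_1,\phi P_1\partial_\zeta]]=\psi\phi P_1\partial_\zeta
\]
shows that $\mathcal B$ is invariant under multiplication by local functions $\psi$. On any compact set, Assumption~\ref{as:span} provides a positive finite sum $\chi=\sum_I(X_Ih)^2\in\mathcal B$. Products of $\chi$ with polynomials in $\chi$ approximate $1$ there. Thus $1\in\mathcal B$, and
\begin{equation}\label{eq:exchange}
[\zeta\partial_1,P_1\partial_\zeta]=\zeta\partial_\zeta-P_1\partial_1\in\cL'.
\end{equation}

Put $\theta=d_0-\lambda$, and let $Y_\theta$ be the field \eqref{eq:target} with $\tau$ replaced by $\tau+\theta$. The field $Y_\theta+\theta P_1\partial_1$ is local and has divergence $-\tau$. By Theorem~\ref{thm:main},
\[
Y_\theta+\theta P_1\partial_1-d_0\zeta\partial_\zeta\in\cR'.
\]
Adding $\theta$ times \eqref{eq:exchange} gives $Y_\theta-\lambda\zeta\partial_\zeta\in\cR'$. Since $(n+N)\lambda\le\tau_{\min}+\theta$, the solutions of this field satisfy \eqref{eq:decay}. The rest of the proof of Theorem~\ref{thm:rate}(1) now applies.
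\end{proof}

\section{Boat Example}\label{sec:boat}
The boat simulated in \cite{WNANK} has
\begin{align*}
M&=\diag\{1.412,\ 1.982,\ 0.354\},\\
D&=\diag\{3.436,\ 12.99,\ 0.864\},
\end{align*}
and its field is a strictly convex quadratic. Assumptions~\ref{as:model}--\ref{as:source} hold when the source and the current range over any compact sets. Here $\tau\approx2.43+6.55+2.44\approx11.4$, so the optimal memoryless rate is $\lambda^\star=\tau/5\approx2.29\ \mathrm s^{-1}$. No gain, waveform, or nonlinear function of the measurement improves on it in the sense of Definition~\ref{def:rate}.

If the surge and sway damping are removed, the yaw damping alone supports the rate $0.488\ \mathrm s^{-1}$. If all damping is removed, Theorem~\ref{thm:rate}(3) rules out periodic memoryless seeking, whereas the filter \eqref{eq:filter} achieves the rate $d_0/6$. These numbers are evaluations of the theorems; no simulations or experiments are reported.

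\section{Conclusions}\label{sec:concl}
For linearly damped rigid bodies with diagonal inertia and distinct translational masses, moving in a nondegenerate signal field, volume balance is the only restriction on the local dynamics that surge force tuning can approximate. For the fields of Assumption~\ref{as:source}, this determines how much damping source seeking needs, its optimal rate, and the exact benefit of one filter state.

The laws come from nested high-frequency approximations, and their amplitudes may be very large. They are designed for a given compact family of models and fields. This matters most in the analytic case, where the global minimizer is inferred from local derivatives. The proofs do not cover bounded thrust, quadratic drag, or measurement noise, and the attainable dynamics under those constraints remain to be characterized.

\appendices

\section{The Gyroscopic Matrices}\label{app:sl}
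\begin{lemma}\label{lem:sl}
If $m_1,\dots,m_n$ are pairwise distinct, then the matrices $E_a$ in \eqref{eq:La} generate the Lie algebra $\fsl_N$, and $[E_1,E_2]\ne0$.
\end{lemma}

\begin{proof}
Brackets in this proof are matrix commutators. For $n=2$,
\begin{gather*}
E_1=-\alpha e_{23}+\beta e_{32},\qquad E_2=\alpha e_{13}+\beta e_{31},\\
E_3=\alpha(e_{12}-e_{21}),\qquad[E_1,E_2]=-\alpha\beta(e_{12}+e_{21}).
\end{gather*}
Since $\alpha\beta\ne0$, the generated algebra contains $e_{12}$ and $e_{21}$. It also contains $[e_{12},E_1]=-\alpha e_{13}$ and $[e_{21},E_1]=-\beta e_{31}$. These four matrix units generate $\fsl_3$.

For $n=3$ and cyclic $(i,j,k)$, \eqref{eq:Q3} gives
\begin{align*}
E_i&=-\alpha_ke_{jk'}+\alpha_je_{kj'}+\beta_ke_{k'j}+\beta_je_{j'k},\\
E_{k'}&=\alpha_k(e_{ij}-e_{ji})+\gamma_ie_{i'j'}+\gamma_je_{j'i'},\\
[E_i,E_j]&=-\alpha_k\beta_k(e_{ij}+e_{ji})-\alpha_j\beta_ie_{i'j'}-\alpha_i\beta_je_{j'i'}.
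\end{align*}
The matrices in the last two lines generate a block diagonal algebra $\mathfrak h\subset\fsl_3\oplus\fsl_3$. Since $\alpha_k\beta_k\ne0$, it projects onto the first summand. Hence $\mathfrak h\cap(\fsl_3\oplus0)$ is an ideal of that simple summand.

Suppose that this ideal is zero. Then the second projection is injective, so $\dim\mathfrak h=8$ and both projections are isomorphisms. Isomorphisms preserve the Killing form, which on $\fsl_3$ is $6\tr(SS')$. The squares of the two blocks of $E_{k'}$ therefore have equal traces, that is, $\gamma_i\gamma_j=-\alpha_k^2$. Multiplying these three identities gives
\[
(\gamma_1\gamma_2\gamma_3)^2=-(\alpha_1\alpha_2\alpha_3)^2<0,
\]
which is impossible.

Thus $\mathfrak h\supset\fsl_3\oplus0$. For each cyclic $(i,j,k)$, the generated algebra now contains $e_{ij}$, $e_{ji}$, and
\[
[e_{ij},E_i]=-\alpha_ke_{ik'},\qquad[e_{ji},E_i]=-\beta_ke_{k'i}.
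\]
These matrix units generate $\fsl_6$.
\end{proof}

\section{Proof of Proposition~\ref{prop:rules}}\label{app:rules}
Call a finite concatenation of flows of realizable fields, with fixed switching times, a \emph{switched system}. If its solutions from a compact set exist on $[0,t_1]$, then laws \eqref{eq:law} approximate it in the sense of \eqref{eq:close}. Indeed, each piece is defined on a compact neighborhood of its set of starting points, and can be realized there. As the tolerances tend to zero, uniform continuity and induction over the pieces show that all errors tend to zero. To prove that a field is realizable, it is therefore enough to approximate it by switched systems.

We also use the following standard estimate. Let $\delta=t_1/m$. Suppose that a switching cycle of length $\delta$ has excursions $O(\delta^{1/2})$ and maps $x$ to
\begin{equation}\label{eq:cycle}
x+\delta Y'(x)+O(\delta^{3/2}),
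\end{equation}
uniformly on compact sets. On a compact neighborhood of the trajectories of $Y'$, the error $\Delta_j$ after $j$ cycles satisfies
\[
\Delta_{j+1}\le(1+O(\delta))\Delta_j+O(\delta^{3/2}).
\]
So the repeated cycle follows $Y'$ on $[0,t_1]$ with error $O(\delta^{1/2})$.

\begin{enumerate}
\item The zero law realizes $f$. Closedness follows from Gronwall's inequality, since the limit field is locally Lipschitz uniformly in $\pi$. For $Y_1,Y_2\in\cR$ and $0<\vartheta<1$, run $Y_1$ for time $\vartheta\delta$ and $Y_2$ for time $(1-\vartheta)\delta$. This cycle satisfies \eqref{eq:cycle} with $Y'=\vartheta Y_1+(1-\vartheta)Y_2$, which proves convexity.

\item Suppose that $Y+\R Z\subset\cR$ and $Y_1\in\cR$. Then
\[
(1-\vartheta)Y_1+\vartheta(Y+rZ/\vartheta)\in\cR,
\]
and this tends to $Y_1+rZ$ as $\vartheta\to0$. So $Z\in\cL$. Constant laws now show that $\cL$ contains $h\partial_1$ and the actuated $\partial_a$.

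By its definition and part 1, $\cL$ is a closed linear space. Let $Z_1,Z_2\in\cL$ and $Y\in\cR$. Run $Y+4\delta^{-1/2}Z$ for time $\delta/4$, with $Z$ equal in turn to $rZ_1$, $Z_2$, $-rZ_1$, and $-Z_2$. Taylor expansion gives \eqref{eq:cycle} with $Y'=Y+r[Z_1,Z_2]$. Hence $[Z_1,Z_2]\in\cL$.

\item The flow of $Z$ is complete and leaves $q$ fixed. Put $\Psi=\exp(Z)$ and let $Y\in\cR$. Run $f+Z/\delta$ for time $\delta$, then $Y$ for time $t_1-2\delta$, and then $f-Z/\delta$ for time $\delta$. The first and last maps are $\exp(\pm Z+\delta f)$. As $\delta\to0$, they converge to $\Psi^{\pm1}$, and $q$ changes by $o(1)$ during them. The switched system thus approximates, in the sense of \eqref{eq:close}, the flow $\Psi^{-1}\circ\exp(tY)\circ\Psi$ of $\Psi^*Y$. Hence $\Psi^*Y\in\cR$.

If $Z_1\in\cL$, then $\Psi^*f+\R\,\Psi^*Z_1\subset\cR$, so $\Psi^*Z_1\in\cL$ by part 2.

\item Since $[g,[g,Y]]=0$, we have $\exp(rg)^*Y=Y+r[g,Y]$ for all $r\in\R$. Parts 3 and 2 give $[g,Y]\in\cL$. \hfill$\square$
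\end{enumerate}

\end{document}
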